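\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
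\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Large-System MMSE, Resource Allocation and Dithering for Mixed-Resolution Data with Random Orthonormal Pilots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Systems that combine analog and coarsely quantized measurements are usually designed through the error of the best linear estimator, since the minimum mean-squared error (MMSE) over all estimators is hard to compute. Berman and Routtenberg found the linear error in closed form for a white Gaussian parameter, orthonormal analog blocks, and one repeated orthonormal 1-bit block. We determine the MMSE itself in a larger model. The Gaussian prior may have any covariance of bounded norm, the analog matrix is arbitrary, and the noisy quantized branch consists of a fixed number of independent Haar-distributed blocks, with any repetitions and resolutions. As the dimension tends to infinity, the MMSE per coordinate is given by the unique root of a scalar equation, and a strongly convex program attains it. This proves the replica-type prediction for the model. In the original model our formulas are exact in every dimension and include the earlier theorem. We then consider the large-system design problem for a white prior, orthonormal analog blocks, and 1-bit blocks that are never repeated. Gaussian dithering is harmful there, and one of the two extreme power allocations is optimal. As the power budget grows, this design is asymptotically optimal among all pilots of the same per-measurement power and all estimators.
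\end{abstract}

\section{Introduction}\label{I}
The power drawn by an analog-to-digital converter (ADC) grows exponentially with its resolution. Sensor networks and massive multiple-input multiple-output (MIMO) receivers therefore often pair a few accurate converters with many coarse ones. To divide a power budget between the two kinds, a designer needs to know the estimation error that each division produces.

For 1-bit data the standard tool is the linear MMSE (LMMSE) estimator, which is computed from Bussgang's theorem and the arcsine law \cite{li}. Conditions under which it equals the conditional mean are studied in \cite{fesl,ding}, and \cite{fesl} shows that rotating the pilot phase is optimal for a noiseless scalar channel. In general the conditional mean involves Gaussian orthant probabilities whose dimension grows with the number of measurements.

LMMSE channel estimation from mixed-resolution data is treated in \cite{pirzadeh}. Berman and Routtenberg \cite{br} introduced the linear Gaussian orthonormal (LGO) model. Their main theorem gives its LMMSE estimator and mean-squared error (MSE) in closed form, and they select the allocation and the dither by numerical search. They later obtained the best estimator that adds a linear function of the bits to an arbitrary function of the analog data \cite{brpl}. Mazor and Routtenberg \cite{mazor} derived weighted Bayesian Cram\'er--Rao bounds and an approximation of the MSE. These works bound or approximate the MMSE but do not identify it.

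Exact values of the MMSE are known for large systems with i.i.d.\ Gaussian matrices \cite{reevespfister,barbier} and for certain products with a Gaussian factor \cite{maillard}. Orthonormal pilots have dependent rows and obey a different formula. Formulas of that type are predicted by the replica and expectation-consistent methods \cite{opper,kabashima,reeves} and are used for quantized receivers in \cite{he}. Rigorous work on rotationally invariant matrices gives the error of message passing \cite{pandit} and of convex estimators \cite{gerbelot}, which bounds the MMSE from above, and gives the MMSE of unquantized linear models under a high-temperature condition \cite{lifan}. We know of no matching lower bound for quantized orthonormal blocks.

In this work we extend the main theorem of \cite{br} from linear estimators to all estimators, and to correlated priors, arbitrary analog matrices, multi-bit quantizers, and several distinct pilot blocks. Outside the LGO model, the price is that the pilot blocks are Haar distributed and that the formulas hold up to an error $o(M)$ as the dimension $M$ grows. The form of our scalar equation is the one predicted in the works above. Our contributions are its proof, an estimator that provably attains it, and its consequences for the design problem of \cite{br}.

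The proof uses the cavity method for log-concave measures \cite{talagrand} and the near-Gaussianity of random projections \cite{diaconis}, which is also central in \cite{reevespfister}. The cavity method needs a deleted row to be random given the others, whereas a row of a unitary matrix is determined by the others up to a phase. We therefore first discard a small fraction of each block, so that a deleted row is uniform in a large subspace. Attaining the MMSE with a tuned convex loss is an idea developed for Gaussian matrices in \cite{bean,advani,taheri}. A noiseless, purely quantized counterpart of our linear formula appears in \cite{shevchenko}.

Section~\ref{II} describes the model and recalls the result of \cite{br}. Section~\ref{III} states the main theorem and treats allocation and dithering. Section~\ref{IV} discusses special cases, and Section~\ref{V} concludes. All proofs are in the appendices.

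\textit{Notation:} Vectors and matrices are bold, $(\cdot)^*$ and $(\cdot)^H$ denote conjugation and conjugate transposition, $\otimes$ is the Kronecker product, and $\|\cdot\|$ is the Euclidean or spectral norm. Scalar functions act on vectors entrywise. The variable $Z$ is real standard normal, with density $\phi$ and distribution function $\Phi$, and $\xi\sim\CN(0,1)$ is circular complex Gaussian. Both are independent of all other variables. For a function of $z\in\mathbb C$, we write $\bar\partial=\frac12(\partial/\partial\re z+j\,\partial/\partial\im z)$.

\section{System Model}\label{II}
This section fixes the measurement model and states the theorem that we extend.

\subsection{General Mixed-Resolution Measurement Model}
A vector $\bth\sim\CN(\mathbf 0,\Sig)$ in $\mathbb C^M$, with $\Sig\succ\mathbf 0$, is observed through
\begin{equation}
\vx_a=\bH\bth+\vw_a,\qquad \vx_q=\mathcal Q(\bG\bth+\vw_q).
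\end{equation}
The noises are white circular Gaussian with variances $\sigma_a^2,\sigma_q^2>0$, independent of each other and of $\bth$. The map $\mathcal Q$ applies the same scalar quantizer to real and imaginary parts. This quantizer has finitely many cells, each an interval of positive length. By the \emph{1-bit case} we mean $\mathcal Q(z)=(\operatorname{sign}\re z+j\operatorname{sign}\im z)/\sqrt2$. Given $\vx_a$ alone, $\bth\sim\CN(\bmu,\Lam^{-1})$, where
\begin{equation}
\Lam=\Sig^{-1}+\sigma_a^{-2}\bH^H\bH,\qquad \bmu=\sigma_a^{-2}\Lam^{-1}\bH^H\vx_a .
\end{equation}

\subsection{LMMSE Estimation}
The LGO model of \cite{br} makes three assumptions:
\begin{itemize}
\item[A.1)] $\Sig=\bI$.
\item[A.2)] $\bH$ stacks $n_a$ blocks, each $\sqrt{\rho_a}$ times a unitary matrix.
\item[A.3)] $\bG=\mathbf 1_{n_q}\otimes\sqrt{\rho_q}\,\bU_1$ for one unitary matrix $\bU_1$.
\end{itemize}
Put $\gamma_a=\rho_a/\sigma_a^2$, $\gamma=\rho_q/\sigma_q^2$, $r=\gamma/(1+\gamma)$, and
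\begin{equation}
q(k)=\frac{kr}{\arccos r+k(\arcsin r-r)} .
\end{equation}
After rearrangement, \cite[Thm.~1]{br} states that in the 1-bit case the MSE of the LMMSE estimator is
\begin{equation}\label{old}
\frac{M}{1+\gamma_an_a+q(n_q)} .
\end{equation}

\subsection{Optimization of MSE}
If an analog sample costs as much as a $b$-bit conversion, the power constraint of \cite{br} reads
\begin{equation}\label{power}
2^{b-1}n_a+n_q\le n_{\max},\qquad n_a,n_q\in\mathbb Z_+ ,
\end{equation}
where the integer $n_{\max}$ is the budget counted in 1-bit blocks. The designer may also add independent Gaussian dither, which raises $\sigma_q^2$ or $\sigma_a^2$.

The bits contribute little to \eqref{old}. Without dither, $q(n_q)<r/(\arcsin r-r)\le6/r^2$ stays bounded. Since also $q(n_q)\le n_qq(1)\le 2n_qr$, every dither level satisfies
\begin{equation}\label{twothirds}
q(n_q)\le 6\,n_q^{2/3}.
\end{equation}

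\section{Optimization for the Random Orthonormal Measurement Model}\label{III}
We state the main theorem in Subsection~\ref{IIIA} and apply it to allocation, dithering, and the choice of pilots in the remaining subsections.

\subsection{Random Orthonormal Measurement Model}\label{IIIA}
We replace A.1--A.3 by the following assumptions:
\begin{itemize}
\item[B.1)] $\Sig$ is deterministic, $\tr\Sig=M$, and $\|\Sig\|\le K$.
\item[B.2)] $\bH$ is any deterministic matrix, possibly zero.
\item[B.3)] $\bG$ stacks the groups $\mathbf 1_{k_l}\otimes\sqrt{\rho_q}\,\bU_l$, $l=1,\dots,L$, and $n_q=\sum_lk_l$. The pilots $\bU_l$ are independent Haar unitary $M\times M$ matrices, independent of $\bth$ and the noise, and known to the receiver. Each group may have its own quantizer.
\end{itemize}
All MSEs are conditional on the pilots. We let $M\to\infty$ with $K$, $L$, the $k_l$, $\rho_q$, $\sigma_q^2$, and the quantizers fixed. The symbol $o(M)$ denotes a function of the pilots whose mean absolute value, divided by $M$, tends to zero uniformly in $\Sig$, $\bH$, and $\sigma_a^2$.

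Each entry $z$ of $\bU_l\bth$ produces a tuple $y$ of $k_l$ quantized values. Let $\mathcal Y_l$ be the finite set of such tuples, $p_l(y|z)$ their likelihood, and $\vy_l$ the vector of the $M$ observed tuples. For $c\ge0$ and $\omega\in\mathbb C$, define
\begin{equation}\label{smooth}
\begin{aligned}
p_{l,c}(y|\omega)&=\E\,p_l(y|\omega+\sqrt c\,\xi),\\
S_{l,c}(y,\omega)&=\bar\partial\log p_{l,c}(y|\omega),\\
T_{l,c}(y,\omega)&=\omega+c\,S_{l,c}(y,\omega).
\end{aligned}
\end{equation}
For $c\in[0,1]$, consider the scalar experiment
\begin{equation}\label{scalar}
\omega\sim\CN(0,1-c),\quad z=\omega+\sqrt c\,\xi,\quad y\sim p_l(\cdot|z),
\end{equation}
and set
\begin{equation}
J_l(c)=\E|S_{l,c}(y,\omega)|^2,\qquad f_l(c)=c-c^2J_l(c).
\end{equation}

\begin{lemma}\label{Lscalar}
Let $\Gamma_l=k_l\gamma$ and $c\in[0,1]$.
\begin{enumerate}
\item In \eqref{scalar}, $T_{l,c}(y,\omega)=\E[z|y,\omega]$, and its MSE is $f_l(c)$.
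\item $J_l$ is continuous, $J_l\le\Gamma_l$, and $1-cJ_l(c)\ge1/(1+\Gamma_l)$.
\item $f_l$ is strictly increasing and $cJ_l(c)$ is nondecreasing.
\item $T_{l,c}(y,\cdot)$ is a bijection of $\mathbb C$, so that
\begin{equation}\label{gdef}
g_{l,c}\big(y,T_{l,c}(y,\omega)\big)=S_{l,c}(y,\omega)
\end{equation}
defines a function $g_{l,c}$. Both $S_{l,c}$ and $g_{l,c}$ are jointly continuous in $c$ and the complex argument. They act separately on real and imaginary parts, with slopes in $[-\Gamma_l,0]$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{AppA}.\end{proof}

By the lemma, the relation
\begin{equation}
\Psi_l\big(f_l(c)\big)=cJ_l(c)
\end{equation}
defines a continuous nondecreasing function $\Psi_l$ on $[0,f_l(1)]$. It does not depend on $M$, $\Sig$, or $\bH$.

\begin{theorem}\label{Tmain}
Under B.1--B.3, the equation
\begin{equation}\label{fixed}
\tr\Big[\Big(v\Lam+\sum_{l=1}^L\Psi_l(v)\,\bI\Big)^{-1}\Big]=M
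\end{equation}
has exactly one root $v$ in $(0,\min_lf_l(1)]$, and the following hold.
\begin{enumerate}
\item The smallest MSE over all estimators is
\begin{equation}
\mathrm{MMSE}=Mv+o(M).
\end{equation}
\item Let $c_l=f_l^{-1}(v)$. The equation
\begin{equation}\label{est}
\Lam(\hat\bth-\bmu)=\sum_{l=1}^L\bU_l^H g_{l,c_l}(\vy_l,\bU_l\hat\bth)
\end{equation}
is the optimality condition of a strongly convex program. Its unique solution $\hat\bth$ has MSE equal to $\mathrm{MMSE}+o(M)$.
\item In the 1-bit case, let $\bar q=\sum_lq(k_l)$, and let $\bar\vx_l$ be the average of the $k_l$ quantized blocks of group $l$. The LMMSE estimator and the estimator
\begin{equation}\label{lin}
(\Lam+\bar q\,\bI)^{-1}\Big(\Lam\bmu+\sqrt{\tfrac{\pi}{2r}}\sum_{l=1}^Lq(k_l)\bU_l^H\bar\vx_l\Big)
\end{equation}
both have MSE $\tr[(\Lam+\bar q\,\bI)^{-1}]+o(M)$.
\item Under A.1--A.3, where $L=1$, all these $o(M)$ terms are zero for every $M$ and every unitary $\bU_1$.
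\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{AppB}.\end{proof}

Parts 3 and 4 together recover \cite[Thm.~1]{br}; the main content is in Parts 1 and 2. The left side of \eqref{fixed} decreases in $v$, so the root can be found by bisection from the eigenvalues of $\Lam$. As in \cite{br}, no matrix whose size grows with the number of measurements is inverted.

To compare the formulas, write \eqref{fixed} as $Mv=\tr[(\Lam+\lambda\bI)^{-1}]$ with $\lambda=\sum_l(1/f_l(c_l)-1/c_l)$. In the 1-bit case, \eqref{old} with $M=1$ gives $1/f_l(c)\ge1/c+q(k_l)$. Hence
\begin{equation}
Mv\le\tr[(\Lam+\bar q\,\bI)^{-1}]\le\tr[(\Lam+q(n_q)\bI)^{-1}].
\end{equation}
The second inequality is strict for $L\ge2$, because $q(k)/k$ is strictly decreasing. Under A.1 and A.2, the right side is \eqref{old}.

\subsection{Resource Allocation}
We say that the pilots are \emph{fresh} if B.3 holds with 1-bit quantizers and $k_l=1$ for all $l$. We then drop the index $l$. The smoothed likelihood in \eqref{smooth} is a product of two values of $\Phi$, which gives
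\begin{equation}\label{J1}
J(c)=\frac{\gamma}{1+\gamma c}\,\E\,\mathcal I\Big(Z\sqrt{\tfrac{\gamma(1-c)}{1+\gamma c}}\Big),\quad
\mathcal I(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)} .
\end{equation}
Under A.1 and A.2, equation \eqref{fixed} becomes
\begin{equation}\label{line}
(1+\gamma_an_a)\,v+n_q\Psi(v)=1 .
\end{equation}
Denote its root by $v(n_a,n_q)$, with $v(n_a,0)=1/(1+\gamma_an_a)$. The allocations that achieve a given error thus lie on a straight line, and the search in \cite[Prop.~1]{br} reduces to one comparison.

\begin{proposition}\label{Palloc}
Assume A.1, A.2, and fresh pilots. The minimum of $v(n_a,n_q)$ under \eqref{power} is attained at $n_a=0$ or at $n_a=\lfloor n_{\max}/2^{b-1}\rfloor$, with $n_q=n_{\max}-2^{b-1}n_a$.
\end{proposition}
\begin{proof}See Appendix~\ref{AppC}.\end{proof}

\subsection{Optimization with Dithering}
Dither can lower \eqref{old}, and \cite{br} selects its variance on a grid. With fresh pilots this benefit disappears at leading order in $M$.

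\begin{proposition}\label{Pdither}
Assume B.1, B.2, and fresh pilots with $n_q\ge1$. The root of \eqref{fixed} is strictly increasing in $\sigma_q^2$ and nondecreasing in $\sigma_a^2$. It is therefore minimized by adding no Gaussian dither.
\end{proposition}
\begin{proof}See Appendix~\ref{AppC}.\end{proof}

\subsection{Optimization of the Pilots}
The next result compares fresh pilots with arbitrary ones, orthonormal or not, in any dimension.

\begin{proposition}\label{Pconv}
Assume A.1 and 1-bit quantization. Let $\bH$ have $Mn_a$ rows of squared norm at most $\rho_a$, and let $\bG$ have $Mn_q$ rows of squared norm at most $\rho_q$. For every $M$, every independent Gaussian dither, and every estimator,
\begin{equation}\label{conv}
\frac{M}{\mathrm{MSE}}\le1+\gamma_an_a+n_qJ(0)\le\frac1{v(n_a,n_q)}+\gamma ,
\end{equation}
where $\gamma_a$, $\gamma$, $J$, and $v$ are evaluated without dither.
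\end{proposition}
\begin{proof}See Appendix~\ref{AppC}.\end{proof}

Let $v_{\min}$ be the minimum in Proposition~\ref{Palloc}. By \eqref{conv}, every such design that satisfies \eqref{power} has $\mathrm{MSE}/M\ge v_{\min}/(1+\gamma v_{\min})$. The factor $1+\gamma v_{\min}$ tends to one as $n_{\max}\to\infty$. Fresh undithered pilots with the estimator \eqref{est} are thus asymptotically optimal when first $M$ and then the budget tend to infinity.

\section{Special Cases}\label{IV}
We now return to the two applications considered in \cite{br}.

\subsection{Scalar Parameter and the LGO Model}
Under A.1--A.3, which include the scalar sensor network, the problem separates into $M$ scalar ones. Part 4 gives $\mathrm{MMSE}=M(c-c^2J_1(c))$ with $c=1/(1+\gamma_an_a)$. In the 1-bit case,
\begin{equation}
J_1(c)=\E\sum_{i=0}^{n_q}\frac{h_i'(\sqrt{1-c}\,Z)^2}{h_i(\sqrt{1-c}\,Z)},
\end{equation}
where $h_i(x)=\binom{n_q}{i}\E[\Phi(t)^i\Phi(-t)^{n_q-i}]$ and $t=\sqrt\gamma(x+\sqrt cZ)$.

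For $n_a,n_q\ge1$ this error is strictly below \eqref{old} and below that of the partially linear estimator of \cite{brpl}. Indeed, as $x\to\infty$, $h_{n_q}(x)\to1$ while $h_0(x)$ has Gaussian decay, so $\log(h_{n_q}/h_0)$ has an unbounded derivative. Flipping all bits therefore changes the conditional mean by an amount that depends on the analog data. Neither earlier estimator has this property.

\subsection{Channel Estimation in Massive MIMO}
Let $\bth$ collect the channels from $M$ users to one antenna. Assumption B.1 permits unequal path losses and correlation, and fresh pilots mean that the users change their orthogonal pilot matrix in each round. Under A.1 and A.2, \eqref{conv} shows that the bits add at least $n_qJ(0)-\gamma$ to $1/v$, compared with at most $6n_q^{2/3}$ in \eqref{twothirds}.

For example, take $b=6$ and $n_{\max}=640$ as in \cite{br}, with $\gamma_a=\gamma=1$. Any dither gives $r\le1/2$, so $1/q(n_q)\ge\frac{\pi}{1280r}-\frac{\pi}{1920}+\frac{r^2}6>\frac1{58}$, and \eqref{old} exceeds $M/79$ for every allocation. In contrast, $J(0)\approx0.48$ gives $v(0,640)\approx1/308$. This is a large-$M$ value, not a prediction for the $M=10$ simulated in \cite{br}.

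At this noise level most of the gain comes from the pilots, since \eqref{lin} already gives about $1/300$. The nonlinear estimator matters at lower noise: $q(1)<1.76$ for every $\gamma$, while $J(0)$ grows like $\sqrt\gamma$. The ratio of the linear to the optimal large-system error is therefore unbounded over $n_q$ and $\gamma$.

\section{Conclusion}\label{V}
We determined the large-system MMSE of mixed-resolution estimation with a Gaussian prior of bounded covariance, an arbitrary analog matrix, and Haar pilot blocks, and we showed that a convex program attains it. The result contains the LMMSE theorem of \cite{br}. For a white prior, orthonormal analog blocks, and fresh 1-bit pilots, the large-system optimum uses no dither and an extreme allocation. Our proof of Parts 1 and 2 gives no rate of convergence in $M$, and it covers neither noiseless quantizers nor deterministic pilots outside the LGO model.

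\appendices
\section{Proof of Lemma~\ref{Lscalar}}\label{AppA}
We use the Brascamp--Lieb inequality \cite{bl} in the following form. If a density $e^{-\varphi}$ on $\mathbb R^n$ satisfies $\nabla^2\varphi\succeq\kappa\bI$ with $\kappa>0$, then for smooth real $F$,
\begin{equation}\label{BL}
\var F\le\kappa^{-1}\E\|\nabla F\|^2 .
\end{equation}
For $n=1$, the Cram\'er--Rao inequality bounds the variance of the density from below by $1/\E\varphi''$.

Drop the index $l$. For an interval $A$, the function $\log\Pr(x+Z\in A)$ is concave in $x$, since convolution preserves log-concavity. Its second derivative is $\var(Z\,|\,x+Z\in A)-1\ge-1$. Thus $\log p(y|z)$ is a function of $\re z$ plus a function of $\im z$, each with second derivative in $[-2\Gamma,0]$. Also, $p$ is positive and smooth with bounded derivatives. It follows that the score $s=S_0$ has slopes in $[-\Gamma,0]$, and the Fisher information identity gives $\sum_yp|s|^2\le\Gamma$.

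For $c>0$, differentiating either factor of the convolution in \eqref{smooth} gives
\[
S_c(y,\omega)=\E[s(y,z)|y,\omega]=c^{-1}\E[z-\omega|y,\omega].
\]
The second expression proves Part 1, which is trivial for $c=0$. The first gives $\sum_yp_c|S_c|^2\le\Gamma$. Hence $J\le\Gamma$, and $J$ is continuous by dominated convergence.

For $c>0$, the slope of $\re T_c$ in $\re\omega$ is $\alpha=(2/c)\var(\re z|y,\omega)$. The negative log-density of $\re z$ given $(y,\omega)$ has second derivative in $[2/c,\,2/c+2\Gamma]$, so
\begin{equation}\label{slope}
1/(1+\Gamma c)\le\alpha\le1 .
\end{equation}
The same holds for imaginary parts. Since $1-cJ(c)=f(c)/c=\E\alpha$, Part 2 follows.

By \eqref{slope}, $T_c(y,\cdot)$ is a bijection with a $(1+\Gamma)$-Lipschitz inverse. As $T_c$ is jointly continuous, so is this inverse. The slopes of $S_c$ and $g_c$ are $(\alpha-1)/c$ and $(\alpha-1)/(c\alpha)$, both in $[-\Gamma,0]$. Together with $g_0=S_0$, this proves Part 4.

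For Part 3, put $t=1/c$ and $x=\sqrt2\re z$. Observing $\re\omega$ is equivalent to observing $\sqrt{t-1}\,x+Z$. Let $D_t$ be the variance of $x$ given this observation and $y$. Then $f(1/t)=\E D_t$, and $0<D_t\le1/t$ by \eqref{slope}. In Gaussian noise, the derivative of the MMSE with respect to the signal-to-noise ratio is minus the mean of the squared conditional variance \cite{guo}. Applying this conditionally on $y$, for $t>1$,
\[
0>\frac{d}{dt}f(1/t)=-\E D_t^2\ge-\frac{f(1/t)}t .
\]
So $f$ is strictly increasing, and $tf(1/t)=1-cJ(c)$ is nondecreasing in $t$. Continuity extends both statements to $c\in[0,1]$. \hfill$\square$

\section{Proof of Theorem~\ref{Tmain}}\label{AppB}
\subsection{The Scalar Equation}
Note that $\Lam^{-1}\preceq\Sig\preceq K\bI$ and $K\ge1$. For a probability measure $\nu$ on $[0,K]$, let $R_\nu(t)=\int x(1+tx)^{-1}d\nu(x)$ for $t\ge0$. For $\tau\in(0,1]$, let $\mathcal S(\nu,\tau)$ be the set of $(v,c_1,\dots,c_L)\in[0,1]^{L+1}$ such that
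\begin{gather}
v=c_l\big(1-\tau c_lJ_l(c_l)\big),\qquad l=1,\dots,L,\label{sys1}\\
v=R_\nu(\lambda),\qquad \lambda=\sum_l\frac{\tau J_l(c_l)}{1-\tau c_lJ_l(c_l)} .\label{sys2}
\end{gather}
By Lemma~\ref{Lscalar}, $\lambda$ is bounded, and these equations are jointly continuous in the unknowns, $\tau$, and $\nu$ (with the weak topology).

For $\tau=1$, \eqref{sys1} gives $c_l=f_l^{-1}(v)$ and $v\lambda=\sum_l\Psi_l(v)$. If $\nu$ is the point mass at zero, then $v=0$. Otherwise $v>0$, and \eqref{sys2} becomes
\begin{equation}\label{mono}
\int\frac{x\,d\nu(x)}{v+x\sum_l\Psi_l(v)}=1 .
\end{equation}
The left side is strictly decreasing in $v$. Hence $\mathcal S(\nu,1)$ has at most one point.

If $\nu=\nu_M$ is the empirical eigenvalue distribution of $\Lam^{-1}$, then \eqref{mono} is \eqref{fixed}. Its left side, $R_{\nu_M}(\lambda)/v$, tends to infinity as $v\to0$. At $v=\min_lf_l(1)$ some $c_l$ equals one, so $\lambda\ge1/v-1$. Since $\nu_M$ has mean at most one, Jensen's inequality gives $R_{\nu_M}(\lambda)\le1/(1+\lambda)\le v$ there. Thus \eqref{fixed} has a unique root. Write $(v_M,c_{1,M},\dots,c_{L,M})$ for the corresponding point.

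To prove Parts 1 and 2, it suffices to show that along any sequence of models with $M\to\infty$, the normalized errors are arbitrarily small on some subsequence. We may therefore assume $\nu_M\to\nu$. By compactness and uniqueness, the points above converge to the single point $(v_\infty,c_{1,\infty},\dots,c_{L,\infty})$ of $\mathcal S(\nu,1)$. For the same reason, $\mathcal S(\nu,\tau)$ lies within distance $\delta(\tau)$ of this point, where
\begin{equation}\label{delta}
\delta(\tau)\to0\quad\text{as }\tau\to1 .
\end{equation}

\subsection{The Punctured Posterior}
Let $\vu_{li}^H$ be row $i$ of $\bU_l$. Put $z_{li}=\vu_{li}^H\bth$, let $y_{li}$ be its observed tuple, and put $s_{li}=S_{l,0}(y_{li},z_{li})$. Given the pilots, $\vx_a$, and the $y_{li}$ in any fixed index set, the posterior density is proportional to
\begin{equation}\label{post}
e^{-(\bth-\bmu)^H\Lam(\bth-\bmu)}\prod p_l(y_{li}|\vu_{li}^H\bth).
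\end{equation}
It does not depend on the pilot rows outside that set. Write $\av{\cdot}$ for the posterior average, $\vm=\av\bth$, $\ve=\bth-\vm$, $\bC=\av{\ve\ve^H}$, and $\cov(x,x')=\av{(x-\av x)x'^*}$.

\begin{lemma}\label{Lpost}
For every index set, $\bC\preceq K\bI$, and every matrix $\bA$ determined by the pilots satisfies
\begin{equation}\label{quad}
\av{|\ve^H\bA\ve-\tr(\bA\bC)|^2}\le4K^2\|\bA\|^2M .
\end{equation}
If $\vm'$ is the posterior mean after one $y_{li}$ is deleted, then
\begin{equation}\label{stab}
\E\big[\|\vm-\vm'\|^2\,\big|\,\text{pilots}\big]\le K|\mathcal Y_l| .
\end{equation}
\end{lemma}
\begin{proof}
On $\mathbb R^{2M}$, the density \eqref{post} satisfies \eqref{BL} with $\kappa=2/K$. Applying \eqref{BL} to the real and imaginary parts of linear forms gives $\bC\preceq K\bI$. Applying it to those of $\ve^H\bA\ve$ gives \eqref{quad}. For \eqref{stab}, condition on the pilots and the reduced data. The vector $\vm-\vm'$ takes at most $|\mathcal Y_l|$ values, so its second-moment matrix has rank at most $|\mathcal Y_l|$. By the law of total covariance, this matrix is dominated by the reduced posterior covariance, and hence by $K\bI$.
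\end{proof}

Fix $\tau\in(0,1)$ and $N=\lfloor\tau M\rfloor$. From now on, the posterior is taken given
\[
\mathcal D=\big(\vx_a,\ (\vu_{li},y_{li})_{l\le L,\,i\le N}\big).
\]
Let $\vm_{\rm full}$ be the posterior mean given all the data. Martingale increments are orthogonal, so \eqref{stab} gives
\begin{equation}\label{punct}
\begin{aligned}
\E[\tr\bC|\text{pilots}]-\mathrm{MMSE}&=\E[\|\vm_{\rm full}-\vm\|^2|\text{pilots}]\\
&\le(M-N)K\textstyle\sum_l|\mathcal Y_l| .
\end{aligned}
\end{equation}
The $\bar\partial$-gradient of the logarithm of \eqref{post} is $-\Lam(\bth-\bmu)+\sum\vu_{li}s_{li}$. Integration by parts against $1$ and against $\ve^H$ yields
\begin{align}
\Lam(\vm-\bmu)&=\sum_l\sum_{i\le N}\vu_{li}\av{s_{li}},\label{ibp1}\\
\bI&=\Lam\bC-\sum_l\sum_{i\le N}\vu_{li}\av{s_{li}\ve^H}.\label{ibp2}
\end{align}

Let $\bP_l=\bI-\sum_{i\le N}\vu_{li}\vu_{li}^H$. Given deterministic Hermitian matrices $\bB=\bB_M$ with $\|\bB\|\le K$, let $W$ be the random vector with entries
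\begin{gather*}
V=\frac{\tr\bC}M,\qquad V^B=\frac{\tr(\bB\bC)}M,\\
X_l=\frac{\tr(\bP_l\bC)}{M-N},\qquad X_l^B=\frac{\tr(\bB\bP_l\bC)}{M-N},\qquad l\le L .
\end{gather*}
These entries are bounded in modulus by $K^2$. They are functions of $\mathcal D$ that do not change when the retained rows of a group are permuted. When $W$ converges in law, we denote its limit by the same letters.

\subsection{Deleting One Row}
Fix $l$, and write $\vu,z,y,s$ for the quantities with index $(l,N)$. Put $z^B=\vu^H\bB\bth$, and drop $l$ from $p$, $S$, $T$, and $J$.

\begin{lemma}\label{Lcav}
Suppose that $W$ converges in law, and let $c$ denote the limit variable $X_l$. Then $c\in[0,1]$ almost surely, and for every bounded continuous $\chi$,
\begin{align}
\E[\chi(W)\cov(z,z^B)]&\to\E[\chi(W)X_l^B(1-cJ(c))],\label{cav1}\\
\E[\chi(W)\cov(s,z^B)]&\to-\E[\chi(W)X_l^BJ(c)].\label{cav2}
\end{align}
Moreover, $\av z$ and $\av s$ have bounded fourth moments, and $(y,\av z,\av s)$ converges in law to $(y,T_c(y,\omega),S_c(y,\omega))$, where $(y,\omega)$ follows \eqref{scalar} given $c$.
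\end{lemma}

\begin{proof}
The claimed limits depend only on the limit law of $W$, so we may pass to further subsequences.

\emph{Step 1: the reduced system.} Let $\mathcal D'$ be $\mathcal D$ without $(\vu,y)$, and mark its posterior quantities with a prime. The projector $\bP'=\bP_l+\vu\vu^H$ is a function of $\mathcal D'$. Define $W'$ like $W$, with $\bC'$ and $\bP'$ in place of $\bC$ and $\bP_l$, and let $c'=\tr(\bP'\bC')/(M-N)$.

If $\bA$ is determined by the pilots and has bounded norm, then \eqref{stab} gives $\E|\ve^H\bA\ve-\ve'^H\bA\ve'|=O(\sqrt M)$. By \eqref{quad}, $\E|\tr(\bA\bC)-\tr(\bA\bC')|=O(\sqrt M)$ as well. The rank-one change of $\bP_l$ alters each trace by at most $K^2$. Hence $W-W'\to0$ in probability.

Draw $\tilde\bth$ from the reduced posterior, independently of everything else given $\mathcal D'$, and put $\tilde\ve=\tilde\bth-\vm'$. Define
\[
\omega=\vu^H\vm',\quad\zeta=\vu^H\ve',\quad\tilde\zeta=\vu^H\tilde\ve,\quad\beta=\vu^H\bB\ve',
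\]
so that $z=\omega+\zeta$. Given the pilots, $z$ and $z^B$ are Gaussian with bounded variances, and $|s|$ grows at most linearly in $|z|$. Conditional expectation contracts $L^4$, and $\tilde\zeta$ has the law of $\zeta$. So $\omega,\zeta,\tilde\zeta,\beta,s,\av z,\av\zeta$, and $\av s$ have bounded fourth moments. This supplies the uniform integrability used below.

\emph{Step 2: a Gaussian limit.} Write $[\vx,\vx']=\vx^H\bP'\vx'/(M-N)$. All limits in this paragraph are in probability. By \eqref{quad}, $[\ve',\ve']-c'\to0$, $[\tilde\ve,\tilde\ve]-c'\to0$, and $[\bB\ve',\ve']-X_l^B\to0$. Since $\bC'\preceq K\bI$ and $\E\|\vm'\|^2\le M$, the products $[\vm',\ve']$, $[\vm',\tilde\ve]$, $[\vm',\bB\ve']$, and $[\ve',\tilde\ve]$ have second moments $O(1/M)$. Also, $\|\bth\|^2/M\to1$ by B.1, and $\bP'$ is a uniformly distributed projector of rank $M-N+1$ independent of $\bth$. Hence $[\bth,\bth]\to1$, and so $[\vm',\vm']-(1-c')\to0$. In particular, $c\in[0,1]$.

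By the Haar property, given $(\mathcal D',\bth,\tilde\bth)$ the vector $\vu$ is uniform on the unit sphere of the range of $\bP'$. We may write $\vu=\vw/\|\vw\|$, with $\vw$ conditionally $\CN(\mathbf 0,\bP')$, and $\|\vw\|^2/(M-N)\to1$. Up to a factor tending to one, $(\omega,\zeta,\tilde\zeta,\beta)$ is therefore conditionally circular Gaussian. Its covariances are the products $[\cdot,\cdot]$ of $\vm',\ve',\tilde\ve,\bB\ve'$, which are tight.

Along a subsequence, $(W',\omega,\zeta,\tilde\zeta,\beta,y)$ thus converges in law jointly with these covariances. In the limit, given $W$ and the covariances:
\begin{itemize}
\item $(\omega,\zeta,\tilde\zeta,\beta)$ is centered circular Gaussian;
\item $\omega,\zeta,\tilde\zeta$ are independent, with variances $1-c$, $c$, $c$;
\item $\omega$ is independent of $(\zeta,\beta)$, and $\E[\zeta\beta^*]=X_l^B$;
\item given all these variables, $y$ has law $p(\cdot|\omega+\zeta)$.
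\end{itemize}
The last property holds for each $M$, with $W'$ in place of $W$, and passes to the limit because $p$ is continuous.

\emph{Step 3: posterior averages.} Let $F(\omega,\zeta)$ be continuous and bounded by a constant times $1+|\zeta|$. Put $\bar F(\omega,c)=\E_\xi F(\omega,\sqrt c\,\xi)$. Since $\zeta$ and $\tilde\zeta$ are i.i.d.\ given $(\mathcal D',\vu)$,
\begin{multline*}
\E|\av{F(\omega,\zeta)}'-\bar F(\omega,c')|^2\\
=\E\big[(F(\omega,\zeta)-\bar F(\omega,c'))(F(\omega,\tilde\zeta)-\bar F(\omega,c'))^*\big],
\end{multline*}
and the right side tends to zero by Step 2.

For each fixed $y_0\in\mathcal Y_l$, apply this to $p(y_0|\omega+\zeta)$, $\zeta p(y_0|\omega+\zeta)$, and $\bar\partial p(y_0|\omega+\zeta)$. The corresponding $\bar F$ are $p_c$, $cp_cS_c$, and $p_cS_c$, evaluated at $(y_0,\omega)$. On the event $y=y_0$, Bayes' rule gives
\[
\av\zeta=\frac{\av{\zeta p(y_0|\omega+\zeta)}'}{\av{p(y_0|\omega+\zeta)}'},\qquad
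\av s=\frac{\av{\bar\partial p(y_0|\omega+\zeta)}'}{\av{p(y_0|\omega+\zeta)}'} .
\]
The pair $(c',\omega)$ is tight, and $p_c(y_0|\omega)$ is positive and continuous. Hence, in probability,
\begin{equation}\label{tap}
\av\zeta-c'S_{c'}(y,\omega)\to0,\qquad\av s-S_{c'}(y,\omega)\to0 .
\end{equation}
As $\av z=\omega+\av\zeta$, this proves the last assertion of the lemma.

\emph{Step 4: the covariances.} The variables $W$, $\omega$, and $z^B-\beta$ are functions of $\mathcal D$. So the left sides of \eqref{cav1} and \eqref{cav2} equal $\E[\chi(W)(\zeta-\av\zeta)\beta^*]$ and $\E[\chi(W)(s-\av s)\beta^*]$. By Step 2 and \eqref{tap}, they converge to
\[
\E[\chi(W)(\zeta-cS_c)\beta^*]\quad\text{and}\quad\E[\chi(W)(s-S_c)\beta^*].
\]
Work in the limit, conditionally on $W$ and the covariances. We have $\E[\zeta\beta^*]=X_l^B$, and $\E[s\beta^*]=0$ because $\sum_y\bar\partial p(y|z)=0$. Gaussian integration by parts gives
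\[
\E[p(y_0|\omega+\zeta)\beta^*\,|\,\omega]=X_l^B\,p_c(y_0|\omega)S_c(y_0,\omega)^* .
\]
Multiplying by $S_c(y_0,\omega)$, summing over $y_0$, and averaging over $\omega$ gives $\E[S_c\beta^*]=X_l^BJ(c)$. This proves \eqref{cav1} and \eqref{cav2}.
\end{proof}

\subsection{Proof of Part 1}
Pass to a subsequence along which $(V,X_1,\dots,X_L)$ converges in law. For any choice of $\bB$, the whole vector $W$ converges along a further subsequence. With $z_{li}^B=\vu_{li}^H\bB\bth$, the definition of $\bP_l$ gives
\[
\tr(\bB\bC)=\tr(\bB\bP_l\bC)+\sum_{i\le N}\cov(z_{li},z_{li}^B).
\]
Multiply by $\chi(W)/M$ and take expectations. By exchangeability, all $N$ terms of the sum have the same expectation, whose limit is \eqref{cav1}. Since $\chi$ is arbitrary, the limit variables satisfy almost surely
\begin{equation}\label{rel1}
V^B=X_l^B\big(1-\tau X_lJ_l(X_l)\big),\qquad l=1,\dots,L .
\end{equation}
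For $\bB=\bI$, this is \eqref{sys1} at $(V,X_1,\dots,X_L)$.

Next fix $t\ge0$ and take $\bB=(\Lam+t\bI)^{-1}$, so that $\|\bB\|\le K$ and $\bB\Lam=\bI-t\bB$. Multiplying \eqref{ibp2} by $\bB$ and taking the trace gives
\[
R_{\nu_M}(t)=V-tV^B-\frac1M\sum_l\sum_{i\le N}\cov(s_{li},z_{li}^B).
\]
The same argument, now with \eqref{cav2}, shows that almost surely in the limit
\[
R_\nu(t)=V-tV^B+\sum_l\tau X_l^BJ_l(X_l)=V+(\lambda-t)V^B .
\]
Here we used \eqref{rel1}, and $\lambda$ is defined by \eqref{sys2} with $c_l=X_l$. Therefore
\[
|R_\nu(t)-V|\le K^2|\lambda-t|\quad\text{almost surely.}
\]
This statement involves only the limit law of $(V,X_1,\dots,X_L)$, so it holds simultaneously for all rational $t\ge0$. Letting $t\to\lambda$ gives $V=R_\nu(\lambda)$. We have shown that, in the limit,
\begin{equation}\label{support}
(V,X_1,\dots,X_L)\in\mathcal S(\nu,\tau)\quad\text{almost surely.}
\end{equation}
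By \eqref{punct}, \eqref{support}, and $v_M\to v_\infty$, along our subsequence
\[
\limsup\E\Big|\frac{\mathrm{MMSE}}M-v_M\Big|\le\delta(\tau)+(1-\tau)K\sum_l|\mathcal Y_l| .
\]
By \eqref{delta}, the right side is arbitrarily small for $\tau$ near one.

\subsection{Proof of Part 2}
Write $g_l=g_{l,c_{l,M}}$ and
\[
\mathcal G(\vx)=\Lam(\vx-\bmu)-\sum_l\bU_l^Hg_l(\vy_l,\bU_l\vx).
\]
By Lemma~\ref{Lscalar}, $-g_l(y,\cdot)$ is the gradient of a convex function $\ell_l(y,\cdot)$ on $\mathbb C=\mathbb R^2$. So $\mathcal G$ is the real gradient of
\[
\tfrac12(\vx-\bmu)^H\Lam(\vx-\bmu)+\sum_l\sum_{i\le M}\ell_l(y_{li},\vu_{li}^H\vx),
\]
which is $(1/K)$-strongly convex. Thus $\mathcal G$ has a unique zero $\hat\bth$, and $\|\hat\bth-\vm\|\le K\|\mathcal G(\vm)\|$.

By \eqref{ibp1} and the orthonormality of each block,
\begin{multline*}
\|\mathcal G(\vm)\|^2\le L\sum_l\Big(\sum_{i\le N}|\av{s_{li}}-g_l(y_{li},\av{z_{li}})|^2\\
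+\sum_{i>N}|g_l(y_{li},\vu_{li}^H\vm)|^2\Big).
\end{multline*}
By Lemma~\ref{Lscalar}, $g_{l,c}$ and $S_{l,c}$ grow at most linearly, uniformly in $c\in[0,1]$. Also $\E|\vu_{li}^H\vm|^2\le\E|z_{li}|^2\le K$. Each term with $i>N$ therefore has mean at most a constant $K_1$ that is independent of $\tau$ and $M$.

By Lemma~\ref{Lcav}, the common mean of the terms with $i\le N$ tends to $\E\Delta_l(X_l)$, where
\[
\Delta_l(c)=\E\big|S_{l,c}(y,\omega)-g_{l,c_{l,\infty}}(y,T_{l,c}(y,\omega))\big|^2
\]
is computed under \eqref{scalar}. This function is continuous by dominated convergence, and it vanishes at $c_{l,\infty}$ by \eqref{gdef}. Using \eqref{support},
\begin{multline*}
\limsup\frac{\E\|\hat\bth-\vm\|^2}M\\
\le K^2L\sum_l\Big(\sup_{|c-c_{l,\infty}|\le\delta(\tau)}\Delta_l(c)+(1-\tau)K_1\Big),
\end{multline*}
which tends to zero as $\tau\to1$. With \eqref{punct}, this gives $\E\|\hat\bth-\vm_{\rm full}\|^2/M\to0$. By orthogonality, $\E[\|\hat\bth-\vm_{\rm full}\|^2|\text{pilots}]$ is the excess of the MSE of $\hat\bth$ over the MMSE.

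\subsection{Proof of Part 3}
Let $\mathbf D$ be the diagonal part of $\bG\Sig\bG^H+\sigma_q^2\bI$, and let $\bF=\sqrt{2/\pi}\,\mathbf D^{-1/2}\bG$. By Bussgang's theorem, $\vx_q-\bF\bth$ is uncorrelated with $\bth$ and $\vw_a$. Call its covariance $\mathbf N$. By the arcsine law (see \cite[App.~A]{br} for both facts), the entries of $\frac\pi2\mathbf N$ are $\frac\pi2-\varrho$ on the diagonal and $\arcsin\varrho-\varrho$ elsewhere. Here $\varrho$ is the corresponding entry of $\mathbf D^{-1/2}\bG\Sig\bG^H\mathbf D^{-1/2}$, and $\arcsin$ acts on real and imaginary parts. When $\mathbf N$ is invertible, the LMMSE estimator is
\begin{equation}\label{exactlin}
\bmu+(\Lam+\bF^H\mathbf N^{-1}\bF)^{-1}\bF^H\mathbf N^{-1}(\vx_q-\bF\bmu),
\end{equation}
with error covariance $(\Lam+\bF^H\mathbf N^{-1}\bF)^{-1}$.

A real function of independent Haar unitary matrices that is $\kappa$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(M-2)t^2/(24\kappa^2)}$ \cite[Thm.~5.17]{meckes}. The entries of $\bU_l\Sig\bU_{l'}^H$ are $2K$-Lipschitz, and this matrix has mean $\bI$ if $l=l'$ and $\mathbf 0$ otherwise. So, with probability tending to one, all its entries are within $M^{-2/5}$ of their means, for all $l,l'$.

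On this event, $\varrho=r+O(M^{-2/5})$ when the two indices share a pilot row. All other entries of $\mathbf N$ are $O(M^{-6/5})$, since $\arcsin x-x=O(x^3)$. Bounding row sums, $\frac\pi2\mathbf N$ is within $O(M^{-1/5})$ in norm of the block-diagonal matrix with blocks
\[
\big(\arccos r\,\bI_{k_l}+(\arcsin r-r)\mathbf 1_{k_l}\mathbf 1_{k_l}^T\big)\otimes\bI_M ,
\]
whose eigenvalues are at least $\arccos r>0$. Likewise, $\bF$ is within $O(M^{-2/5})$ of the stack of the matrices $\sqrt{2r/\pi}\,\mathbf 1_{k_l}\otimes\bU_l$.

Substituting these two approximations turns $\bF^H\mathbf N^{-1}\bF$ into $\bar q\,\bI$ and \eqref{exactlin} into \eqref{lin}. Since $\|\Lam^{-1}\|\le K$, the error covariance and the matrices multiplying $\bmu$ and $\vx_q$ change by $O(M^{-1/5})$ in norm. As $\E\|\bmu\|^2\le M$ and $\|\vx_q\|^2=n_qM$, both claims hold on the event. Off the event, both MSEs are $O(M)$, which contributes $o(M)$.

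\subsection{Proof of Part 4}
Here $\Lam=\bI/c$ with $c=1/(1+\gamma_an_a)$. The value $v=f_1(c)$ solves \eqref{fixed}, because $f_1(c)/c+cJ_1(c)=1$. The posterior depends on $\vx_a$ only through $\bmu$, and the $M$ triples of entries of $(\bU_1\bmu,\bU_1\bth,\vy_1)$ are independent copies of \eqref{scalar}. Hence $\mathrm{MMSE}=Mf_1(c)$, and the conditional mean is $\bU_1^HT_{1,c}(\vy_1,\bU_1\bmu)$. By \eqref{gdef}, this vector solves \eqref{est}. Finally, $\bU_1\Sig\bU_1^H=\bI$, so the two approximations in the proof of Part 3 are equalities. \hfill$\square$

\section{Proofs of Propositions~\ref{Palloc}--\ref{Pconv}}\label{AppC}
\begin{proof}[Proof of Proposition~\ref{Palloc}]
Extend $\Psi$ as a constant to the right of $f(1)$. For every allocation, including those with $n_q=0$, the left side of \eqref{line} is strictly increasing in $v$ and equals one at $v(n_a,n_q)$. It is nondecreasing in $n_q$, so some minimizer has $n_q=n_{\max}-2^{b-1}n_a$. Along this line, and at $v=v_{\min}$, the left side is affine in $n_a$ and equals one at the minimizer. It is therefore at least one at one of the two endpoints, and the root for that endpoint is at most $v_{\min}$.
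\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pdither}]
Put $a=\sqrt{c+1/\gamma}$. For $c<1$, a change of variables in \eqref{J1} gives
\begin{equation}\label{Jmono}
J(c)=\frac1{a\sqrt{1-c}}\int\mathcal I(x)\,\phi\Big(\frac{ax}{\sqrt{1-c}}\Big)dx ,
\end{equation}
and $J(1)=2/(\pi a^2)$. So $J(c)$ is strictly decreasing in $\sigma_q^2$.

Mark the quantities for a larger $\sigma_q^2$ with a tilde. Write $v=f(c)$ and $\tilde v=\tilde f(\tilde c)$ for the two roots, and suppose that $\tilde v\le v$. Then $f(\tilde c)<\tilde f(\tilde c)\le f(c)$, so $\tilde c<c$. By Lemma~\ref{Lscalar},
\[
\tilde\Psi(\tilde v)=\tilde c\tilde J(\tilde c)<\tilde cJ(\tilde c)\le cJ(c)=\Psi(v).
\]
The left side of \eqref{fixed} for the noisier system then exceeds $M$, a contradiction.

Raising $\sigma_a^2$ can only decrease $\Lam$. This can only increase the left side of \eqref{fixed}, and hence its root.
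\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pconv}]
Use the real coordinates $\sqrt2(\re\bth,\im\bth)$, which are standard normal. By the Bayesian Cram\'er--Rao bound \cite{vantrees}, the error matrix of any estimator dominates $\mathbf J^{-1}$, where $\mathbf J$ is the identity plus the mean Fisher information matrix of the data.

The prior and the analog data contribute at most $2M(1+\gamma_an_a)$ to $\tr\mathbf J$. A quantized row whose signal-to-noise ratio after dithering is $\gamma'\le\gamma$ contributes $2\gamma'\E\,\mathcal I(\sqrt{\gamma'}Z)$. By \eqref{Jmono} with $c=0$, this is at most $2J(0)$. Since $\mathrm{MSE}\ge\frac12\tr\mathbf J^{-1}\ge2M^2/\tr\mathbf J$, the first inequality follows.

The second inequality is trivial for $n_q=0$, so let $n_q\ge1$. By Appendix~\ref{AppA}, $(\log\Phi)''\ge-1$. Thus $\log\mathcal I$ is even and concave, and $\mathcal I(x)$ is nonincreasing in $|x|$. Then \eqref{J1} gives $J(c)\ge J(0)/(1+\gamma c)$. With $v=f(c)\le c$,
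\[
\Psi(v)=cJ(c)\ge\frac{cJ(0)}{1+\gamma c}\ge\frac{vJ(0)}{1+\gamma v}.
\]
Substituting in \eqref{line} yields $1+\gamma v\ge v\,(1+\gamma_an_a+n_qJ(0))$, as claimed.
\end{proof}

\begin{thebibliography}{99}
\bibitem{li} Y. Li, C. Tao, G. Seco-Granados, A. Mezghani, A. L. Swindlehurst, and L. Liu, ``Channel estimation and performance analysis of one-bit massive MIMO systems,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{fesl} B. Fesl, M. Koller, and W. Utschick, ``On the mean square error optimal estimator in one-bit quantized systems,'' arXiv:2212.04470.
\bibitem{ding} M. Ding, I. Atzeni, A. T\"olli, and A. L. Swindlehurst, ``On optimal MMSE channel estimation for one-bit quantized MIMO systems,'' arXiv:2404.05536.
\bibitem{pirzadeh} H. Pirzadeh and A. L. Swindlehurst, ``Spectral efficiency of mixed-ADC massive MIMO,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018.
\bibitem{br} I. E. Berman and T. Routtenberg, ``Resource allocation and dithering of Bayesian parameter estimation using mixed-resolution data,'' arXiv:2009.08081.
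\bibitem{brpl} I. E. Berman and T. Routtenberg, ``Partially linear Bayesian estimation using mixed-resolution data,'' \emph{IEEE Signal Process. Lett.}, vol. 28, 2021.
\bibitem{mazor} Y. Mazor and T. Routtenberg, ``Weighted Bayesian Cram\'er--Rao bound for mixed-resolution parameter estimation,'' arXiv:2508.20761.
\bibitem{reevespfister} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol. 116, 2019.
\bibitem{maillard} A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborov\'a, ``Phase retrieval in high dimensions: Statistical and computational phase transitions,'' in \emph{Proc. NeurIPS}, 2020.
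\bibitem{opper} M. Opper and O. Winther, ``Expectation consistent approximate inference,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
\bibitem{kabashima} Y. Kabashima, ``Inference from correlated patterns: A unified theory for perceptron learning and linear vector channels,'' \emph{J. Phys.: Conf. Ser.}, vol. 95, 2008.
\bibitem{reeves} G. Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' in \emph{Proc. Allerton Conf.}, 2017.
\bibitem{he} H. He, C.-K. Wen, and S. Jin, ``Bayesian optimal data detector for hybrid mmWave MIMO-OFDM systems with low-resolution ADCs,'' arXiv:1803.09190.
\bibitem{pandit} P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, and A. K. Fletcher, ``Inference with deep generative priors in high dimensions,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 1, 2020.
\bibitem{gerbelot} C. Gerbelot, A. Abbara, and F. Krzakala, ``Asymptotic errors for teacher-student convex generalized linear models (or: How to prove Kabashima's replica formula),'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
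\bibitem{lifan} Y. Li, Z. Fan, S. Sen, and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses, Vol. I}. Springer, 2011, ch. 3.
\bibitem{diaconis} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol. 12, 1984.
\bibitem{bean} D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, ``Optimal M-estimation in high-dimensional regression,'' \emph{Proc. Natl. Acad. Sci.}, vol. 110, 2013.
\bibitem{advani} M. Advani and S. Ganguli, ``An equivalence between high dimensional Bayes optimal inference and M-estimation,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{taheri} H. Taheri, R. Pedarsani, and C. Thrampoulidis, ``Sharp asymptotics and optimal performance for inference in binary models,'' arXiv:2002.07284.
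\bibitem{shevchenko} A. Shevchenko, K. K\"ogler, H. Hassani, and M. Mondelli, ``Fundamental limits of two-layer autoencoders, and achieving them with gradient methods,'' arXiv:2212.13468.
\bibitem{bl} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
\bibitem{guo} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{vantrees} H. L. Van Trees, \emph{Detection, Estimation, and Modulation Theory, Part I}. Wiley, 1968.
\end{thebibliography}
\end{document}
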